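\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\smin}{\operatorname{smin}}

\title{Annealed Message Passing Methods for\\ Minimizing Submodular Energies in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex message passing is a standard approach to MAP inference in graphical models. Its zero-temperature fixed points are optimal when the energy is submodular, but the known bounds on the time needed to reach optimality are at best pseudo-polynomial. In this paper, we show that convex belief propagation with geometric cooling minimizes every submodular energy in a polynomial number of sweeps, for any arity, any number of labels, and any update order. We also show that the cooling cannot be removed. At temperature zero, and at every fixed temperature up to one, the same updates can need exponentially many sweeps on an integer minimum cut instance that is split into pieces of constant size.
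\end{abstract}

\section{Introduction}

Finding a most likely labeling in a Markov random field amounts to minimizing a sum of local cost functions. On large models this is often done by convex message passing, which performs block coordinate ascent on the dual of a linear programming relaxation \cite{Kol06,Wer07,JMW07,WYM07,HS10}. A typical step picks one variable and makes the terms containing it agree on its marginal. Such steps are local, have a closed form, and need no step size.

On general instances the relaxation is as hard as any linear program \cite{PW15}, and the method can stop at a suboptimal point. The main class on which it is known to succeed is that of \emph{submodular} energies. These include graph cuts, convex priors on ordered labels, and many higher-order potentials. For them the relaxation is tight and every fixed point of the min-sum updates is optimal \cite{KW05,Wer07,Wer10}.

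This leaves open whether message passing solves these problems in polynomial time. Tarlow et al.\ \cite[Section 6]{TGZF11} pointed out that they knew no such guarantee for convexified belief propagation or its relatives, even with binary labels. The rates published since then are polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$, so they do not give one.

\textbf{Our contributions.}
We answer the question for convex belief propagation, and the answer depends on the temperature. Suppose that the terms have arity at most $k$ and total arity $m$, that there are $L+1$ labels, and that the ranges of the terms sum to $W$.
\begin{itemize}
\item With geometric cooling, $O(m^2k^2L^2\log(L+1)\log(W/\epsilon))$ sweeps produce a labeling and a lower bound that differ by at most $\epsilon\le W/2$ (Theorem~\ref{thm:amp}). For integer costs this gives an exact minimizer. The updates are the usual ones, their order is arbitrary, and the minimizer need not be unique.
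\item An accelerated variant halves the error bound every $O(m\sqrt{kL^3\log(L+1)})$ rounds (Theorem~\ref{thm:acc}).
\item Without cooling, halving the error once can take $2^{\Omega(n)}$ sweeps on a minimum cut instance with $n$ variables, $O(n)$-bit costs and $k=18$ (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bounds follow the approach of Ene and Nguyen \cite{EN15} to decomposable submodular minimization. Building on \cite{NJJ14}, they replace strong convexity by an error bound whose constant does not depend on the function values. This gives a linear rate for block coordinate descent, and it allows an accelerated method to be restarted in epochs; see \cite{ENV17} for the sharp constant. Their bound concerns a quadratic over base polytopes. We prove one for the piecewise linear dual on which message passing operates. Submodular energies can of course be minimized in polynomial time by other means, and we do not claim a faster algorithm for that task.

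\textbf{Convergence of message passing.}
At temperature zero, Vor\'a\v{c}ek and Werner \cite{VW24} proved convergence to a fixed point, with steps below $\epsilon$ after $O(1/\epsilon)$ sweeps. Their constant is exponential in the size of the model. At a fixed positive temperature, the bounds of \cite{MJG12,LPJ20,LPBJ20} apply to all energies, but grow polynomially with the costs and $1/\epsilon$. Lowering the temperature during the run was proposed in \cite{JMW07,SSKS12}, without a polynomial bound. For pairwise graph cuts, \cite{TGZF11} gives a special max-product schedule that simulates augmenting paths. Smoothing with restarts is known to converge linearly on polyhedral problems \cite{GPS12,XYLY16}, at a rate set by a condition number that can be exponentially large.

\subsection{Preliminaries and Background}

Let $V$ be a set of $n$ variables with labels in $\{0,\dots,L\}$. We are given sets $S_1,\dots,S_r$ covering $V$ and functions $F_i:\{0,\dots,L\}^{S_i}\to\R$, and we want to compute
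\begin{equation}
\OPT=\min_x F(x),\qquad F(x)=\sum_{i=1}^r F_i(x_{S_i}). \tag{MAP}
\end{equation}
Each $F_i$ is \emph{submodular}: $F_i(x)+F_i(y)\ge F_i(x\wedge y)+F_i(x\vee y)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Adding unary functions preserves this property. We write $N(u)=\{i:u\in S_i\}$ and
\[
k=\max_i|S_i|,\qquad m=\sum_i|S_i|,\qquad H=m\ln(L+1),\qquad W=\sum_i(\max F_i-\min F_i),
\]
and we assume $W>0$.

A \emph{message vector} $\lambda$ consists of functions $\lambda_{i,u}:\{0,\dots,L\}\to\R$ for $u\in S_i$, such that $\sum_{i\in N(u)}\lambda_{i,u}=0$ for every $u$. The functions
\[
\theta_i(x)=F_i(x)+\sum_{u\in S_i}\lambda_{i,u}(x_u)
\]
are submodular and sum to $F$. The dual of the linear programming relaxation is
\begin{equation}
\max_\lambda D(\lambda),\qquad D(\lambda)=\sum_i\min_x\theta_i(x). \tag{Dual}
\end{equation}
Let $\gap(\lambda)=\OPT-D(\lambda)$. Then $\gap(\lambda)\ge0$ and $\gap(0)\le W$. The \emph{slack} of term $i$ is the function $\sigma_i=\theta_i-\min\theta_i$.

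For a temperature $T>0$, the soft minimum of a function $\theta$ on a finite set is
\begin{equation}\label{eq:smin}
\smin_T\theta=-T\ln\sum_x e^{-\theta(x)/T}=\min_\mu\big(\E_\mu\theta-T\,\mathrm{Ent}(\mu)\big).
\end{equation}
Here $\mathrm{Ent}$ is the Shannon entropy, and the minimum is attained by the Gibbs distribution $\mu\propto e^{-\theta/T}$. We let $\smin_0=\min$ and $D_T(\lambda)=\sum_i\smin_T\theta_i$. By \eqref{eq:smin}, $D_T(\lambda)$ is nonincreasing in $T$, and the Gibbs distributions $\mu_i$ of the functions $\theta_i$ satisfy
\begin{equation}\label{eq:smooth}
D(\lambda)-TH\le D_T(\lambda)\le D(\lambda),\qquad \sum_i\E_{\mu_i}\sigma_i\le TH.
\end{equation}
We write $\mu_{i,u}$ for the marginal of $\mu_i$ on $u$.

The message passing updates use the \emph{soft min-marginals}
\[
M_{i,u}(a)=\smin_T\{\theta_i(x):x_u=a\}.
\]
They can be computed in polynomial time when $F_i$ is given by a table, or is itself an energy on a tree. We work with exact real arithmetic, including $\exp$ and $\ln$.

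\section{Annealed Message Passing Algorithm}\label{sec:amp}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.86\textwidth}
\underline{\bf Annealed message passing for (MAP)}\\[2pt]
Start with $\lambda=0$\\
In each sweep $t\ge1$, at temperature $T=T_t$\\
\hspace*{1em} For each $u\in V$, in any order\\
\hspace*{2.5em} Compute $M_{i,u}$ for all $i\in N(u)$, and let $\bar M_u$ be their average\\
\hspace*{2.5em} $\lambda_{i,u}\leftarrow\lambda_{i,u}+\bar M_u-M_{i,u}$ for all $i\in N(u)$\\
\hspace*{2.5em} Record the belief $\nu_u\propto e^{-\bar M_u/T}$\\
\hspace*{1em} Let $\hat x$ be the best threshold labeling of the beliefs seen so far
\end{minipage}}
\caption{Convex belief propagation with a cooling schedule. At $T=0$ the message update is min-marginal averaging.}
\label{fig:amp}
\end{figure}

This section analyzes the algorithm in Figure~\ref{fig:amp}. Its update is the marginal averaging step of \cite{JMW07}, which is the star update of \cite{MJG12} when the unary costs are terms of their own.

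We first define the rounding. For a distribution $p$ on the labels and $s\in(0,1)$, let $p(\ge a)=\sum_{b\ge a}p(b)$ and $q_p(s)=\max\{a:p(\ge a)\ge s\}$. The \emph{threshold labelings} of $\nu=(\nu_u)_{u\in V}$ are the labelings $x^\nu(s)=(q_{\nu_u}(s))_{u\in V}$. There are at most $nL+1$ of them.

\textbf{Outline of the analysis:}
We first prove an error bound for (Dual), Theorem~\ref{thm:error}. It implies that the terms disagree substantially on their marginals whenever the gap is much larger than $TH$. We then show that a sweep turns this disagreement into an increase of $D_T$ proportional to $T$. If the temperature falls slowly, the gap stays of order $TH$, and these additive gains yield a linear rate.

We measure disagreement by
\[
d(p,p')=\sum_{a=1}^L|p(\ge a)-p'(\ge a)|\le L\cdot\TV(p,p'),
\]
where $\TV$ is the total variation distance.

\begin{theorem}\label{thm:error}
Let $\lambda$ be any message vector, with slacks $\sigma_i$.
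\begin{enumerate}
\item[(a)] Let $\mu_i$ be any distributions on the labelings of the sets $S_i$, let $\nu_u$ be any distributions on the labels, and let $\eta=\sum_i\sum_{u\in S_i}d(\mu_{i,u},\nu_u)$. Then
\[
(1-\eta)\Big(\min_s F(x^\nu(s))-D(\lambda)\Big)\le\sum_i\E_{\mu_i}\sigma_i .
\]
\item[(b)] There is a message vector $\lambda^*$ with $D(\lambda^*)=\OPT$ such that $|\lambda^*_{i,u}(a)-\lambda_{i,u}(a)|\le a\cdot\gap(\lambda)$ for all $i,u,a$.
\end{enumerate}
\end{theorem}

In part (a), disagreement costs a fraction of the current gap. A bound that charged it against the size of the costs or of the messages would only give a pseudo-polynomial rate. The proof uses a classical rearrangement inequality, which we prove in Appendix~\ref{app}.

\begin{lemma}[\cite{Lor53}; see also \cite{Bach19}]\label{lem:lorentz}
Let $f$ be submodular on $\{0,\dots,L\}^S$, let $\mu$ be a distribution on this set with marginals $\mu_u$, and let $s$ be uniform in $(0,1)$. Then $\E_s f\big((q_{\mu_u}(s))_{u\in S}\big)\le\E_\mu f$.
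\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
(a) Draw one uniform $s\in(0,1)$, and let $y^i=(q_{\mu_{i,u}}(s))_{u\in S_i}$ for every $i$. Each $\sigma_i$ is submodular, so Lemma~\ref{lem:lorentz} gives
\[
\E_s\sum_i\sigma_i(y^i)\le\sum_i\E_{\mu_i}\sigma_i .
\]
If $q_p(s)\ne q_{p'}(s)$, then $s$ lies between $p(\ge a)$ and $p'(\ge a)$ for some $a\ge1$. This has probability at most $d(p,p')$. Hence, with probability at least $1-\eta$, every $y^i$ is the restriction of $x^\nu(s)$ to $S_i$. In that event $\sum_i\sigma_i(y^i)=F(x^\nu(s))-D(\lambda)$. Outside it the sum is nonnegative. This proves (a).

(b) Let $g=\gap(\lambda)$. Let $\mathcal H$ be the set of message vectors $h$ with $h_{i,u}(0)=0$ whose increments $w_{i,u,a}=h_{i,u}(a)-h_{i,u}(a-1)$ all lie in $[-g,g]$. This set is convex and compact, so the minimax theorem gives
\begin{equation}\label{eq:minimax}
\max_{h\in\mathcal H}D(\lambda+h)-D(\lambda)
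=\min_{\mu_1,\dots,\mu_r}\ \max_{h\in\mathcal H}\Big(\sum_i\E_{\mu_i}\sigma_i+\sum_u\sum_{a=1}^L\sum_{i\in N(u)}w_{i,u,a}\,\mu_{i,u}(\ge a)\Big).
\end{equation}
Fix the distributions $\mu_i$. For each $u$ and $a$, sort the numbers $\mu_{i,u}(\ge a)$ over $i\in N(u)$, and let $\nu_u(\ge a)$ be their lower median. These medians lie in $[0,1]$ and are nonincreasing in $a$, so they define a distribution $\nu_u$.

Put $w_{i,u,a}=g$ on the $\lfloor|N(u)|/2\rfloor$ largest numbers, $-g$ on the same number of smallest ones, and $0$ on the middle one if there is one. These increments sum to zero over $i$, so they define a point of $\mathcal H$. At this point the triple sum in \eqref{eq:minimax} equals $g\eta$. By (a) and the nonnegativity of the slacks, the first sum is at least $(1-\eta)g$. Thus \eqref{eq:minimax} is at least $g$, and we take $\lambda^*=\lambda+h$ for a maximizer $h$.
\end{proof}

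We can now state the convergence rate. Let $K=2mk^2L^2$ and $P=\lceil12KH\rceil$. For $\ell\ge0$, \emph{epoch} $\ell$ consists of the sweeps $\ell P+1,\dots,(\ell+1)P$, and $\tau_\ell=T_{\ell P+1}$ is its first temperature.

\begin{theorem}\label{thm:amp}
Suppose that the temperatures are nonincreasing, that $T_1\ge W/H$, and that $T_{t+P}\ge T_t/2$ for all $t$. At the end of epoch $\ell$,
\[
F(\hat x)-D(\lambda)\le3\tau_\ell H .
\]
In particular, for $T_t=2^{-(t-1)/P}\,W/H$ the difference is at most $3W/2^\ell$. If the costs are integers, this schedule finds a minimizer of $F$ within $O(m^2k^2L^2\log(L+1)\log(2W))$ sweeps.
\end{theorem}

The rest of the section proves this theorem. Call a sweep at temperature $T$ \emph{quiet} if it increases $D_T$ by at most $T/K$. As in \cite{MJG12} and in analyses of Sinkhorn's algorithm \cite{AWR17}, we express the gain of an update through relative entropy and apply Pinsker's inequality.

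\begin{lemma}\label{lem:quiet}
At the end of a quiet sweep at temperature $T$, we have $F(\hat x)-D_T(\lambda)\le3TH$.
\end{lemma}

\begin{proof}
Consider the update of $u$. Let $f_i=\smin_T\theta_i$ just before it, and let $\bar f=\smin_T\bar M_u$. Before the update, the Gibbs marginals are $\mu_{i,u}(a)=e^{(f_i-M_{i,u}(a))/T}$. After it, every term $i\in N(u)$ has soft minimum $\bar f$ and marginal $\nu_u(a)=e^{(\bar f-\bar M_u(a))/T}$. Let $\kappa_{i,u}=\mathrm{KL}(\nu_u\,\|\,\mu_{i,u})$. Then
\[
T\sum_{i\in N(u)}\kappa_{i,u}
=\sum_{i\in N(u)}\sum_a\nu_u(a)\big(\bar f-\bar M_u(a)-f_i+M_{i,u}(a)\big)
=\sum_{i\in N(u)}(\bar f-f_i).
\]
The right side is the increase of $D_T$. So no update decreases $D_T$, and a quiet sweep has $\sum_{i,u}\kappa_{i,u}\le1/K$.

The update of $u$ leaves the conditional distributions of $\mu_i$ given $x_u$ unchanged. It therefore moves $\mu_i$ by $\TV(\nu_u,\mu_{i,u})\le\sqrt{\kappa_{i,u}/2}$ in total variation. Let $\mu_i'$ be the Gibbs distribution at the end of the sweep. The marginal on $u$ was $\nu_u$ right after the update of $u$, so
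\[
\TV(\mu'_{i,u},\nu_u)\le\sum_{v\in S_i}\sqrt{\kappa_{i,v}/2}.
\]
Summing over $i$ and $u\in S_i$ and using the Cauchy--Schwarz inequality, we obtain
\[
\sum_{i,u}d(\mu'_{i,u},\nu_u)\le Lk\sum_{i,v}\sqrt{\kappa_{i,v}/2}\le Lk\sqrt{\frac m{2K}}=\frac12 .
\]
Theorem~\ref{thm:error}(a) and \eqref{eq:smooth} now give $F(\hat x)-D(\lambda)\le2TH$. Finally, $D(\lambda)-D_T(\lambda)\le TH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Let $\Phi=\OPT-D_T(\lambda)$, evaluated at the current messages and temperature. It is nonnegative, and it does not increase when we update a variable or lower the temperature. We show by induction that $\Phi\le6\tau_\ell H$ at the start of epoch $\ell$. Initially $\Phi\le W+\tau_0H\le2\tau_0H$.

Every temperature in epoch $\ell$ is at least $\tau_\ell/2$. If the epoch had no quiet sweep, $\Phi$ would fall by more than $P\tau_\ell/(2K)\ge6\tau_\ell H$, which is impossible. So some sweep is quiet, and after it
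\[
F(\hat x)-D_T(\lambda)\le3\tau_\ell H
\]
by Lemma~\ref{lem:quiet}. The left side never increases afterwards. It is an upper bound on $\Phi$, and $3\tau_\ell H\le6\tau_{\ell+1}H$, which completes the induction. It is also an upper bound on $F(\hat x)-D(\lambda)$, which proves the stated inequality. For integer costs, $\hat x$ is optimal as soon as this difference is below $1$.
\end{proof}

\textbf{Remarks.}
Convex belief propagation is often run with counting numbers $c_i\ge1$, so that term $i$ has temperature $c_iT$. The update then replaces $M_{i,u}$ by $c_i\sum_jM_{j,u}/\sum_jc_j$, with sums over $j\in N(u)$, and its gain is $T\sum_ic_i\kappa_{i,u}$. The proof goes through with $H=\sum_ic_i|S_i|\ln(L+1)$.

The message updates never use the order of the labels. Hence $D(\lambda)$ converges to $\OPT$ at the same rate whenever the terms are submodular for some unknown ordering of the labels of each variable.

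\section{Accelerated Message Passing Algorithm}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.86\textwidth}
\underline{\bf Accelerated message passing for (Dual)}\\[2pt]
Start with $\lambda=0$\\
In each epoch $\ell\ge0$\\
\hspace*{1em} $T\leftarrow2^{-\ell}W/(4H)$,\quad $z\leftarrow\lambda$,\quad $\gamma\leftarrow1$\\
\hspace*{1em} Repeat $J=\lceil6\sqrt{kmHL^3}\,\rceil$ times\\
\hspace*{2.5em} Compute the Gibbs marginals $\mu_{i,u}$ at the messages $(1-\gamma)\lambda+\gamma z$\\
\hspace*{2.5em} Let $\bar\mu_u$ be the average of $\mu_{i,u}$ over $i\in N(u)$\\
\hspace*{2.5em} $z_{i,u}\leftarrow z_{i,u}+\frac{T}{k\gamma}(\mu_{i,u}-\bar\mu_u)$ for all $i,u$\\
\hspace*{2.5em} $\lambda\leftarrow(1-\gamma)\lambda+\gamma z$,\quad $\gamma\leftarrow(\sqrt{\gamma^4+4\gamma^2}-\gamma^2)/2$
\end{minipage}}
\caption{Accelerated gradient ascent on $D_T$, restarted whenever the temperature is halved.}
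\label{fig:acc}
\end{figure}

Theorem~\ref{thm:error}(b) lets us restart an accelerated method in epochs of fixed length, as in \cite{EN15}. The algorithm in Figure~\ref{fig:acc} applies Nesterov's method \cite{Nes05} to $D_T$. Each round computes the marginals of every term once, and terms communicate only through shared variables.

\begin{theorem}\label{thm:acc}
After $\ell$ epochs of $J=O(m\sqrt{kL^3\log(L+1)})$ rounds each, $\gap(\lambda)\le W/2^\ell$.
\end{theorem}

We need the standard guarantee for an arbitrary comparison point. Its proof is in Appendix~\ref{app}.

\begin{lemma}[\cite{Nes05,Tse08}]\label{lem:agd}
If an epoch starts at $\lambda$ and ends at $\lambda'$, then every message vector $w$ satisfies
\[
D_T(w)-D_T(\lambda')\le\frac{2k\,\|w-\lambda\|_2^2}{T(J+1)^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Suppose that epoch $\ell$ starts with $\gap(\lambda)\le\epsilon=W/2^\ell$, so that $T=\epsilon/(4H)$. Theorem~\ref{thm:error}(b) provides an optimal $\lambda^*$ with $\|\lambda^*-\lambda\|_2^2\le mL^3\epsilon^2$. By \eqref{eq:smooth} and Lemma~\ref{lem:agd},
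\[
\gap(\lambda')\le TH+D_T(\lambda^*)-D_T(\lambda')\le\frac\epsilon4+\frac{8kmHL^3}{(J+1)^2}\,\epsilon\le\frac\epsilon2 .\qedhere
\]
\end{proof}

A labeling can be recovered from any $\lambda$ with $\gap(\lambda)\le\epsilon$ by arc consistency propagation. Start with $x=0$. While some $i$ and $u\in S_i$ have no \emph{witness} $y\ge x_{S_i}$ with $y_u=x_u$ and $\sigma_i(y)\le\epsilon$, increase $x_u$ by one.

A minimizer $x^*$ has all its slacks at most $\epsilon$. If $x\le x^*$, it is therefore a witness wherever $x_u=x_u^*$. Thus $x\le x^*$ throughout, and the process stops within $nL$ steps. At the end, $x_{S_i}$ is the meet of $|S_i|$ witnesses. Since $\sigma_i(y\wedge y')\le\sigma_i(y)+\sigma_i(y')$, we get $F(x)\le D(\lambda)+m\epsilon$. For integer costs and $\epsilon<1/m$, the labeling $x$ is optimal.

\section{Lower Bound at Fixed Temperature}

In this section we show that the updates of Figure~\ref{fig:amp} are not polynomial without cooling. In our instances every variable lies in at most two terms, so at $T=0$ the updates are those of the max-marginal averaging algorithm analyzed in \cite{VW24}.

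\begin{theorem}\label{thm:lower}
For every $N\ge2$ there are an instance of (MAP) and a fixed update order with the following properties. There are $O(N)$ binary variables. Each term is a directed cut function plus a linear function on at most $18$ variables, with integer coefficients of $O(N)$ bits. At any fixed temperature $T\in[0,1]$, after any $t\le(3/2)^N/8$ sweeps from $\lambda=0$, we have $\gap(\lambda)\ge\gap(0)/2>0$.
\end{theorem}

The messages can be read as a flow. In the instance, a flow of constant value per sweep drives a sequence of circulations that grow geometrically. These circulations hold back an exponentially large excess.

\textbf{Cells, charges and pressures.}
The variables of each term are partitioned into \emph{cells}, and some cells \emph{imply} others. The term has a penalty $\Lambda x_u(1-x_v)$ whenever $u$ and $v$ share a cell or the cell of $u$ implies the cell of $v$. Apart from these penalties, $\theta_i$ is an affine function. The \emph{charge} of a cell is the sum of the current linear coefficients of its variables. Initially it is placed on a single variable of the cell, and the constant terms are zero. The \emph{pressure} of a cell is its own charge plus the charges of all cells that it implies, directly or indirectly.

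Suppose that the charges are nonnegative and $\Lambda$ is large. Subject to $x_u=0$, the term is minimized by the zero labeling. Subject to $x_u=1$, it is minimized by setting to one the cell of $u$ and the cells that it implies. So at $T=0$, the difference $M_{i,u}(1)-M_{i,u}(0)$ is the pressure of the cell of $u$.

A variable that lies in two terms \emph{links} two cells. Its update moves charge from one to the other, in the unique amount that makes their pressures equal. The update preserves $\sum_i\theta_i(0)$.

\textbf{The instance.}
Below, the index $\alpha$ ranges over $\{1,2,3\}$. One half of the instance has the following terms.
\begin{itemize}
\item Two terms consist of a single cell each, called $Q$ and $C_0$.
\item Term $1$ has a \emph{lower} cell $B_0$ and four \emph{upper} cells $U_1^\alpha,C_1$.
\item Term $j$, for $2\le j\le N+1$, has three lower cells $B_{j-1}^\alpha$, four upper cells $U_j^\alpha,C_j$, and a root cell consisting of one private variable.
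\end{itemize}
Within a term, every upper cell implies every lower cell, and every lower cell implies the root if there is one. The cell $Q$ contains a special variable $o$. All remaining variables are links, listed in Table~\ref{tab}. The largest term is term $N$, with $1+6+9+2=18$ variables.

The second half is a copy of the first in which the labels $0$ and $1$ are exchanged. We measure its charges in the exchanged labels. The two halves share only the variable $o$.

Let $\Delta_j=(3/2)^j$, $\rho_1=0$ and $\rho_{j+1}=\rho_j+\Delta_j+3$. The root of term $j$ has charge $\rho_j$, which never changes. The other initial charges are
\begin{gather*}
Q=3,\qquad B_0=C_0=6,\qquad C_j=2\Delta_j+6\quad(1\le j\le N+1),\\
B_j^\alpha=\Delta_j+1,\quad U_j^\alpha=1\quad(1\le j\le N),\qquad U_{N+1}^\alpha=2\Delta_N+2 .
\end{gather*}
A sweep updates $o$ first. It then updates each half in the order
\[
a_0,a_1,\dots,a_N,\quad c_0,b_0,\ c_1,b_1,\ \dots,\ c_{N-1},b_{N-1},\quad c_N,e,b_N,
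\]
where the three copies of a link are taken consecutively. Updating a private variable has no effect.

\begin{table}[ht]
\centering
\begin{tabular}{llllll}
\hline
Link & Range & From & To & Amount & Common pressure afterwards\\
\hline
$a_0$ & & $B_0$ & $Q$ & $3$ & $3$\\
$a_j^\alpha$ & $1\le j<N$ & $B_j^\alpha$ & $U_j^\alpha$ & $\Delta_j$ & $\rho_{j+1}+1$\\
$a_N^\alpha$ & & $B_N^\alpha$ & $U_N^\alpha$ & $\Delta_N$ & $\rho_{N+1}+1+t$\\
$c_0$ & & $C_1$ & $C_0$ & $3$ & $9$\\
$b_0$ & & $C_0$ & $B_0$ & $3$ & $6$\\
$c_j$ & $1\le j\le N$ & $C_{j+1}$ & $C_j$ & $3$ & $\rho_{j+1}+3\Delta_j+6$\\
$b_j^\alpha$ & $1\le j<N$ & $U_j^\alpha$ & $B_j^\alpha$ & $\Delta_j$ & $\rho_{j+1}+\Delta_j+1$\\
$e^\alpha$ & & $U_{N+1}^\alpha$ & $U_N^\alpha$ & $2$ & $\rho_{N+1}+2\Delta_N+3+t$\\
$b_N^\alpha$ & & $U_N^\alpha$ & $B_N^\alpha$ & $\Delta_N+1$ & $\rho_{N+1}+\Delta_N+2+t$\\
\hline
\end{tabular}
\caption{The links of one half, and the charge that they move in sweep $t+1$.}
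\label{tab}
\end{table}

\begin{lemma}\label{lem:orbit}
Let $\Lambda=100\Delta_N^2$ and $T=0$. After $t\le\Delta_N$ sweeps, $D(\lambda)=3t$. Each $B_N^\alpha$ and $U_N^\alpha$ has gained charge $t$, each $U_{N+1}^\alpha$ has lost $2t$, and $C_{N+1}$ has lost $3t$. All other charges have their initial values.
\end{lemma}

\begin{proof}
We show by induction that sweep $t+1\le\Delta_N$ follows Table~\ref{tab}.

First we check that the pressure rule applies along this trajectory. The charge of $Q$ is $0$ or $3$, and every other charge is at least $1$. Each linear coefficient starts in $[0,6\Delta_N]$ and changes by at most $\Delta_N+1$ per sweep, so its absolute value stays below $5\Delta_N^2$. The affine part of a term thus varies by at most $90\Delta_N^2$ over all labelings. Hence a labeling that pays a penalty costs at least $1$ more than any labeling that does not.

At $o$, the two min-marginals have the form $(\beta,\beta+3)$ and $(\beta'+3,\beta')$. Their average is constant. The update therefore empties $Q$ in both halves and increases $D$ by $3$. All other updates preserve $D$, since every term remains minimized by the labeling with no active cell.

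It remains to check that each listed transfer equalizes the two pressures. This is immediate for $a_0,c_0,b_0$. For $1\le j\le N$, the lower cells of term $j$ have total charge $3$ between the updates $a_{j-1}$ and $b_{j-1}$, and total charge $3+3\Delta_{j-1}=3+2\Delta_j$ after $b_{j-1}$. The lower cells of term $N+1$ have total charge $3+3t$ between $a_N$ and $b_N$. Put $t_j=0$ for $j<N$ and $t_N=t$. After each transfer, the pressures in term $j$ (left) and term $j+1$ (right) are
\begin{align*}
a_j:&& \rho_j+3+(1+t_j+\Delta_j)&=\rho_{j+1}+(1+t_j),\\
c_j:&& \rho_j+(3+2\Delta_j)+(2\Delta_j+6)&=\rho_{j+1}+(3+3t_j)+(3\Delta_j+3-3t_j),\\
b_j\ (j<N):&& \rho_j+(3+2\Delta_j)+1&=\rho_{j+1}+(\Delta_j+1),\\
e:&& \rho_N+(3+2\Delta_N)+(\Delta_N+3+t)&=\rho_{N+1}+(3+3t)+(2\Delta_N-2t),\\
b_N:&& \rho_N+(3+2\Delta_N)+(2+t)&=\rho_{N+1}+(\Delta_N+2+t).
\end{align*}
Each equality follows from $\rho_{j+1}=\rho_j+\Delta_j+3$. The three copies of a link do not affect each other's pressures. Adding up the transfers gives the claimed charges after sweep $t+1$.
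\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Multiply all costs by $\Gamma=4^Nn$, which makes them integers of $O(N)$ bits. The run at $T=0$ is scaled by the same factor. By Lemma~\ref{lem:orbit}, $D(0)=0$ and $\gap(0)=\OPT\ge3\Gamma\lfloor\Delta_N\rfloor$. After $t\le\Delta_N/8$ sweeps at $T=0$, we have $D(\lambda)=3\Gamma t\le\OPT/4$.

Now let $0<T\le1$. At each state of the zero-temperature run, every minimum that defines some $M_{i,u}(a)$ has a unique minimizer, and all other labelings are worse by at least $\Gamma$. Indeed, they either pay a penalty or activate an additional cell other than $Q$. At these states the soft min-marginals differ from the exact ones by at most
\[
T\ln(1+2^{17}e^{-\Gamma/T})\le2^{17}e^{-\Gamma}.
\]
At any temperature, $M_{i,u}$ is $18$-Lipschitz in $\lambda$ for the maximum norm, so an update is $19$-Lipschitz. After $s\le n\Delta_N$ updates, the two runs therefore differ by at most $19^s2^{17}e^{-\Gamma}$ in this norm. Since $\Gamma\ge7n\Delta_N$ and $m\le2n$, this is at most $1/m$. The function $D$ is $m$-Lipschitz, so the run at temperature $T$ has $D(\lambda)\le\OPT/4+1\le\OPT/2$.
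\end{proof}

Theorem~\ref{thm:amp} applies to the same instance with the same update order, and solves it in $O(N^3)$ sweeps. The lower bound does depend on the chosen order and decomposition. It makes no claim about random orders or about decompositions into single edges.

\appendix
\section{Proofs of Lemmas~\ref{lem:lorentz} and~\ref{lem:agd}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lorentz}]
Consider the distributions with marginals $\mu_u$ that minimize $\E f$, and choose one that maximizes $\E(\sum_ux_u)^2$. Suppose that its support contains incomparable points $x$ and $y$. Move a small equal mass from $x$ and $y$ to $x\wedge y$ and $x\vee y$. This preserves the marginals, does not increase $\E f$, and strictly increases $\E(\sum_ux_u)^2$, a contradiction. The support is therefore a chain.

List the chain from top to bottom, and assign to its points consecutive subintervals of $(0,1)$ whose lengths are their masses. The points with $x_u\ge a$ receive an initial interval of length $\mu_u(\ge a)$. So the point assigned to almost every $s$ is $(q_{\mu_u}(s))_{u\in S}$.
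\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agd}]
Let $f=-D_T$ on the space of message vectors. Its gradient in this space has blocks $\bar\mu_u-\mu_{i,u}$. Its second derivative in a direction $h$ is
\[
\frac1T\sum_i\mathrm{Var}_{\mu_i}\Big(\sum_{u\in S_i}h_{i,u}(x_u)\Big)\le\frac kT\|h\|_2^2 .
\]
Thus $f$ is convex and $\beta$-smooth with $\beta=k/T$.

Consider a round that takes $(\lambda,z)$ to $(\lambda^+,z^+)$. Let $y=(1-\gamma)\lambda+\gamma z$, and let $\phi\le f$ be the linearization of $f$ at $y$. Then $\lambda^+-y=\gamma(z^+-z)$, and $z^+$ minimizes $\phi(\cdot)+\frac{\beta\gamma}2\|\cdot-z\|^2$. Hence
\begin{align*}
f(\lambda^+)&\le(1-\gamma)\phi(\lambda)+\gamma\phi(z^+)+\tfrac{\beta\gamma^2}2\|z^+-z\|^2\\
&\le(1-\gamma)f(\lambda)+\gamma f(w)+\tfrac{\beta\gamma^2}2\big(\|w-z\|^2-\|w-z^+\|^2\big).
\end{align*}
Subtract $f(w)$ and divide by $\gamma^2$. The successive values of $\gamma$ satisfy $\gamma_0=1$, $(1-\gamma_{j+1})/\gamma_{j+1}^2=1/\gamma_j^2$ and $\gamma_j\le2/(j+2)$. The inequalities of the $J$ rounds therefore telescope. For an epoch that starts at $\lambda$ and ends at $\lambda'$, they give
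\[
f(\lambda')-f(w)\le\frac{\beta\gamma_{J-1}^2}2\|w-\lambda\|^2\le\frac{2\beta\,\|w-\lambda\|^2}{(J+1)^2}.\qedhere
\]
\end{proof}

\end{document}
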